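\documentclass[a4paper]{article}
\usepackage[margin=0.7in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\gn}{gn}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Sharp Degree Thresholds for Guessing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christofides and Markstr\"om conjectured that the asymptotic guessing number of an undirected graph $G$ on $n$ vertices is $\gn(G)=n-\kappa_f(G)$, where $\kappa_f$ is the fractional clique cover number. Cameron, Dang and Riis showed that this fails even for triangle-free graphs. We find the exact degree thresholds for the validity of the formula. It holds for every graph of maximum degree at most $3$, and fails for a triangle-free graph of maximum degree $4$. It holds for every triangle-free graph of minimum degree greater than $12n/35$, and fails for arbitrarily large triangle-free graphs which are regular of degree $12n/35$. A second transition occurs at $n/3$: a triangle-free graph of minimum degree greater than $n/3$ has guessing number less than $7n/12$, whereas minimum degree $(1/3-o(1))n$ allows guessing number $(2/3-o(1))n$. The upper bounds apply to all strategies over all alphabets.
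\end{abstract}

\section{Introduction}
Guessing games were introduced by Riis \cite{Riis} in order to study network coding. Each vertex of a graph is given a random value, sees the values of its neighbours, and has to guess its own. The guessing number $\gn(G)$ measures the best probability that all the guesses are correct. The same number is the storage capacity of $G$, and $|V(G)|-\gn(G)$ is the broadcast rate in index coding \cite{MMV}.

For an undirected graph there is a natural strategy, based on covering the vertices fractionally by cliques. Christofides and Markstr\"om \cite{CM} conjectured that it is always optimal, that is,
\begin{equation}\label{Eq:Formula}
\gn(G)=|V(G)|-\kappa_f(G).
\end{equation}
They proved this for perfect graphs, odd cycles and complements of odd cycles. Baber et al.\ \cite{Baber} verified it for graphs on at most $9$ vertices and found a counterexample on $10$. Cameron, Dang and Riis \cite{CDR} then asked whether (\ref{Eq:Formula}) survives for triangle-free graphs, and showed that it does not. Their smallest example, the Clebsch graph, is $5$-regular on $16$ vertices. It is now known that the guessing number of a triangle-free graph on $n$ vertices can be as large as $(1-o(1))n$; see \cite{CPR,GH} for matrices of low rank and \cite{BZ,BSY,HX} for storage codes.

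Much less is known about when the formula is true. Blasiak, Kleinberg and Lubetzky \cite{BKL} established it for certain circulant graphs and, by solving a linear program, for a few small graphs such as the Petersen and Gr\"otzsch graphs. Mazumdar, McGregor and Vorotnikova \cite{MMV} established it for certain cycles with chords and certain Cartesian products.

In this paper we determine how small the maximum degree must be, and how large the minimum degree of a triangle-free graph must be, in order to force (\ref{Eq:Formula}). For the maximum degree the answer is $3$, whether or not triangles are allowed (Theorem \ref{Thm:Max}). For the minimum degree, the formula holds for all triangle-free graphs on $n$ vertices with $\delta(G)>12n/35$, and it can fail when $\delta(G)=12n/35$ (Theorem \ref{Thm:Min}). This constant lies strictly between two familiar ones: a triangle-free graph is $3$-colourable if $\delta(G)>10n/29$ \cite{Jin}, and $4$-colourable if $\delta(G)>n/3$ \cite{BT}. The value $n/3$ is significant for guessing games too. As the minimum degree crosses it, the largest possible guessing number jumps from below $7n/12$ to $(2/3-o(1))n$ (Theorem \ref{Thm:Jump}). Our upper bounds for dense graphs use the structure theorem of Brandt and Thomass\'e \cite{BT,LPR}. None of the proofs needs a computer.

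Section \ref{Sec:Def} fixes the notation. In Section \ref{Sec:Entropy} we introduce an entropy inequality which implies (\ref{Eq:Formula}) and which can be proved by induction. Section \ref{Sec:Thirteen} studies the two graphs on $13$ vertices which are responsible for the thresholds. The main results are proved in Sections \ref{Sec:Max} and \ref{Sec:Min}.

\section{Definitions}\label{Sec:Def}
All graphs are finite, simple and undirected. We write $\Gamma(v)$ for the neighbourhood of a vertex $v$, $G[S]$ for the subgraph induced on $S$, and $\delta(G)$ and $\alpha(G)$ for the minimum degree and the independence number. A \emph{homomorphism} $G\to F$ is a map $V(G)\to V(F)$ which takes edges to edges. A \emph{blowup} of $F$ is obtained by replacing each vertex by a non-empty independent set, its \emph{class}, and each edge by a complete bipartite graph. Every subgraph of a blowup of $F$ has a homomorphism to $F$.

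In the guessing game $(G,s)$, where $s\geq2$, the vertices receive independent uniform values from $\Z_s$. Call $W\subseteq\Z_s^{V(G)}$ a \emph{winning set} if, for every vertex $v$, any two members of $W$ which agree on $\Gamma(v)$ also agree at $v$. These are exactly the sets of assignments on which some strategy always succeeds. Thus the \emph{guessing number} and the \emph{asymptotic guessing number} are
\[
\gn(G,s)=\max_W\log_s|W|,\qquad \gn(G)=\lim_{s\to\infty}\gn(G,s).
\]
The limit exists and is equal to $\sup_s\gn(G,s)$ \cite{CM,CDR}. Winning sets on vertex-disjoint subgraphs combine by taking their product, and a single edge has a winning set of size $s$.

The \emph{fractional clique cover number} $\kappa_f(G)$ is the least total weight of a non-negative weighting of the cliques in which every vertex is covered with weight at least $1$. A \emph{fractional independent set} is a function $\lambda:V(G)\to[0,1]$ whose sum over each clique is at most $1$. By linear programming duality, $\kappa_f(G)$ is the maximum of $\sum_v\lambda_v$. In particular $\kappa_f(G)\geq|V(G)|/2$ if $G$ is triangle-free, with equality if $G$ is also regular of positive degree. We shall use the bounds
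\begin{equation}\label{Eq:Bounds}
|V(G)|-\kappa_f(G)\leq\gn(G)\leq|V(G)|-\alpha(G)
\end{equation}
from \cite{CM}.

Random variables take finitely many values. We write $H$ for entropy, $I$ for mutual information, and $X_S$ for $(X_v)_{v\in S}$.

\section{Upper bounds using entropy}\label{Sec:Entropy}
Entropy is the standard means of bounding guessing numbers from above \cite{Riis,CM,BKL}. We work with an inequality for arbitrary random variables, in which a vertex is charged for whatever its neighbours do not tell it.

\begin{definition}
A graph $G$ with vertex set $V$ is \emph{tame} if
\begin{equation}\label{Eq:Tame}
H(X_V)\leq\sum_{v\in V}\Bigl((1-\lambda_v)H(X_v)+\lambda_vH(X_v\mid X_{\Gamma(v)})\Bigr)
\end{equation}
for all random variables $(X_v)_{v\in V}$ and all fractional independent sets $\lambda$. It is \emph{half-rate} if \textup{(\ref{Eq:Tame})} holds for all random variables when $\lambda_v=1/2$ for every $v$.
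\end{definition}

In either case, by averaging, the inequality remains true when every entropy in it is conditioned on a further random variable.

\begin{lemma}\label{Lem:Tame}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}[label=\textup{(\alph*)}]\itemsep0pt
\item If $G$ is tame then $\gn(G)=n-\kappa_f(G)$.
\item If $D\subseteq V(G)$ and $G-D$ is half-rate then $\gn(G)\leq(n+|D|)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_V$ be uniformly distributed on a largest winning set for $(G,s)$, and take logarithms to base $s$. Then $H(X_V)=\gn(G,s)$, $H(X_v)\leq1$ and $H(X_v\mid X_{\Gamma(v)})=0$. For (a), apply (\ref{Eq:Tame}) with $\sum_v\lambda_v=\kappa_f(G)$ and compare with (\ref{Eq:Bounds}). For (b), apply it to $G-D$ conditionally on $X_D$. This gives $H(X_V\mid X_D)\leq(n-|D|)/2$, while $H(X_D)\leq|D|$.
\end{proof}

\begin{lemma}\label{Lem:Perfect}
Every perfect graph is tame.
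\end{lemma}

\begin{proof}
If $\lambda$ is the indicator of an independent set $J$, then (\ref{Eq:Tame}) follows from $H(X_V)=H(X_{V\setminus J})+H(X_J\mid X_{V\setminus J})$. In a perfect graph every fractional independent set is a convex combination of such indicators \cite{Chv75}.
\end{proof}

\begin{lemma}\label{Lem:Hom}
If $G$ has a homomorphism to a half-rate graph, then $G$ is half-rate and tame.
\end{lemma}

\begin{proof}
Let $\varphi:G\to F$, where $F$ is half-rate, and put $Y_t=X_{\varphi^{-1}(t)}$ for $t\in V(F)$. If $\varphi(v)=t$ then $Y_{\Gamma(t)}$ determines $X_{\Gamma(v)}$. Hence
\[
H(Y_t)+H(Y_t\mid Y_{\Gamma(t)})\leq\sum_{v\in\varphi^{-1}(t)}\Bigl(H(X_v)+H(X_v\mid X_{\Gamma(v)})\Bigr),
\]
and summing over $t$ shows that $G$ is half-rate. The same applies to every subgraph of $G$.

Every fractional independent set lies in the polytope defined by $0\leq\lambda_v\leq1$ for all vertices and $\lambda_u+\lambda_v\leq1$ for all edges $uv$. The extreme points of this polytope take values in $\{0,1/2,1\}$ \cite{NT}, so it is enough to prove (\ref{Eq:Tame}) for such a point. Let $V_0,V_{1/2},V_1$ be its level sets. All the neighbours of $V_1$ lie in $V_0$. We have
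\[
H(X_V)\leq\sum_{v\in V_0}H(X_v)+\sum_{v\in V_1}H(X_v\mid X_{V_0})+H(X_{V_{1/2}}\mid X_{V_0}).
\]
Bounding the last term by the inequality for the half-rate graph $G[V_{1/2}]$, conditioned on $X_{V_0}$, gives (\ref{Eq:Tame}).
\end{proof}

The next lemma is our reason for allowing arbitrary random variables. It may be compared with the vertex partition method of \cite{MMV}.

\begin{lemma}\label{Lem:Cut}
Suppose that $V(G)$ is the disjoint union of $S$ and $T$, and that the edges between $S$ and $T$ form a matching. If $G[S]$ and $G[T]$ are tame, then so is $G$.
\end{lemma}

\begin{proof}
If $v\in S$ has the neighbour $u\in T$, then
\[
H(X_v\mid X_{\Gamma(v)\cap S})-H(X_v\mid X_{\Gamma(v)})=I(X_v;X_u\mid X_{\Gamma(v)\cap S})\leq I(X_u;X_S).
\]
For every $u\in T$ we have
\[
H(X_u\mid X_S)=H(X_u)-I(X_u;X_S),\qquad H(X_u\mid X_{\Gamma(u)\cap T},X_S)\leq H(X_u\mid X_{\Gamma(u)}).
\]
Add the inequality for $G[S]$ to the inequality for $G[T]$ conditioned on $X_S$. We find that $H(X_V)$ exceeds the right-hand side of (\ref{Eq:Tame}) by at most
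\[
\sum_{vu}\lambda_vI(X_u;X_S)-\sum_{u\in T}(1-\lambda_u)I(X_u;X_S),
\]
where the first sum is over the edges with $v\in S$ and $u\in T$. Each $u$ lies on at most one such edge, and $\lambda_v\leq1-\lambda_u$ on every edge. So this quantity is not positive.
\end{proof}

Let $\A_m$ be the graph on $\{0,1,\ldots,m-1\}$ in which $k<\ell$ are adjacent if and only if $\ell-k\equiv1\pmod3$. The graphs $\A_{3i-1}$ are the \emph{Andr\'asfai graphs}; the first two are $\A_2=K_2$ and $\A_5=C_5$.

\begin{proposition}\label{Prop:And}
Every graph $\A_m$ is half-rate.
\end{proposition}

\begin{proof}
For $j\in\Z_3$ let $Z_j=(X_\ell:\ell\equiv j)$, and write $X_{<\ell}=(X_0,\ldots,X_{\ell-1})$. By the chain rule,
\[
\sum_\ell H(X_\ell)\geq\sum_{j\in\Z_3}H(Z_j)=\sum_\ell\sum_{j\in\Z_3}I(X_\ell;Z_j\mid X_{<\ell}).
\]
Fix $\ell$. The term with $j\equiv\ell$ equals $H(X_\ell\mid X_{<\ell})$. Every neighbour of $\ell$ is either smaller than $\ell$ or congruent to $\ell+1$, so the term with $j\equiv\ell+1$ is at least $H(X_\ell\mid X_{<\ell})-H(X_\ell\mid X_{\Gamma(\ell)})$. The third term is non-negative. Therefore
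\[
\sum_\ell H(X_\ell)\geq2H(X_V)-\sum_\ell H(X_\ell\mid X_{\Gamma(\ell)}).\qedhere
\]
\end{proof}

\section{Two triangle-free graphs on thirteen vertices}\label{Sec:Thirteen}
When describing a winning set, we use the same letter for a vertex and for its value. A triangle-free graph on $13$ vertices has $|V(G)|-\kappa_f(G)\leq13/2$, so a winning set of size $s^7$ contradicts (\ref{Eq:Formula}).

\begin{proposition}\label{Prop:Four}
There is a triangle-free graph on $13$ vertices with maximum degree $4$ and guessing number at least $7$.
\end{proposition}

\begin{proof}
The vertices are $a_j,b_j,c_j$ for $j=1,2,3$, together with $u,v,w,z$. The edges are
\[
a_jb_k\ (j\neq k),\qquad c_ja_j,\ c_jb_j,\qquad ua_j,\ vb_j,\ wc_j,\qquad zu,\ zv,\ zw.
\]
Every neighbourhood is an independent set of size $3$ or $4$. Let $s$ be odd. Choose the seven values $a_j,b_j,w\in\Z_s$ freely, write $a=\sum_ja_j$ and $b=\sum_jb_j$, and put
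\[
c_j=w-a_j-b_j,\qquad u=b-w,\qquad v=a-w,\qquad z=w-a-b.
\]
The first equation expresses $c_j$ in terms of its neighbours. For the other vertices, substitution gives
\begin{gather*}
a_j=\sum_{k\neq j}b_k-c_j-u,\qquad b_j=\sum_{k\neq j}a_k-c_j-v,\\
u=-a-z,\qquad v=-b-z,\qquad 2w=c_1+c_2+c_3-z,\qquad z=-u-v-w.
\end{gather*}
As $2$ is invertible in $\Z_s$, these $s^7$ assignments form a winning set.
\end{proof}

Our second graph $\Upsilon$ has the vertices $e_j,p_j,q_j$ for $j\in\Z_4$, and one further vertex $z$. Its edges are
\[
e_je_{j+2},\qquad p_je_j,\ p_je_{j+1},\qquad q_je_j,\ q_je_{j+1},\qquad p_jp_{j+2},\ p_jq_{j+2},\qquad zq_j.
\]
The neighbourhoods of $z$ and of the $e_j$ are independent, and the remaining vertices induce two paths, so $\Upsilon$ is triangle-free. Adding $1$ to all the subscripts is an automorphism.

\begin{proposition}\label{Prop:Upsilon}
For every $s\geq2$ we have $\gn(\Upsilon,s)\geq7$.
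\end{proposition}

\begin{proof}
Consider the assignments which satisfy
\[
z=\sum_je_j=\sum_jq_j,\qquad p_j=e_j+e_{j+1}-q_{j+2}\quad(j\in\Z_4).
\]
There are $s^7$ of them, since the four $e_j$ and three of the $q_j$ may be chosen freely. The equations express $z$ and each $p_j$ in terms of their neighbours. They also imply
\[
q_j=z-e_j-e_{j+1}-p_{j+2},\qquad e_j=e_{j+2}+p_j+p_{j-1}-q_j-q_{j-1},
\]
so we have a winning set.
\end{proof}

The advantage disappears as soon as one of the vertices $p_j$ is removed.

\begin{proposition}\label{Prop:Twelve}
For each $j$, the graph $\Upsilon-p_j$ is half-rate.
\end{proposition}

\begin{proof}
By symmetry we may take $j=1$. Let $V$ be the vertex set of $\Upsilon-p_1$. The neighbourhoods which we need are
\begin{align*}
\Gamma(e_0)&=\{e_2,p_0,q_0,p_3,q_3\},&\Gamma(e_2)&=\{e_0,q_1,p_2,q_2\},&\Gamma(e_3)&=\{e_1,p_2,q_2,p_3,q_3\},\\
\Gamma(p_0)&=\{e_0,e_1,p_2,q_2\},&\Gamma(p_2)&=\{e_2,e_3,p_0,q_0\},&\Gamma(p_3)&=\{e_0,e_3,q_1\},\\
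\Gamma(q_2)&=\{e_2,e_3,p_0,z\},&\Gamma(q_3)&=\{e_0,e_3,z\},&\Gamma(z)&=\{q_0,q_1,q_2,q_3\}.
\end{align*}
Given the random variables, put $m(v)=I(X_v;X_{\Gamma(v)})$, $m(S)=\sum_{v\in S}m(v)$ and
\[
\rho(S)=\sum_{v\in S}H(X_v)-H(X_S\mid X_{V\setminus S}).
\]
We have to prove that $2\rho(V)\geq m(V)$. Write $S+v$ and $S-v$ for the sets obtained by adding and removing $v$. For $v\notin S$,
\[
\rho(v\mid S):=\rho(S+v)-\rho(S)=I(X_v;X_{V\setminus(S+v)}).
\]
This is non-negative, it cannot increase when $S$ is enlarged, and it is at least $m(v)$ if $v$ has no neighbour in $S$. Apart from $\rho(\emptyset)=0$, these are the only properties of $\rho$ that we use.

Suppose that $P,Q\subseteq T$ and that $u,v\notin T$ are distinct and non-adjacent. Suppose also that $u$ has no neighbour in $P$ and $v$ has no neighbour in $Q$. Then
\[
\rho(V)\geq\rho(P+v+u)\geq\rho(P)+\rho(v\mid T)+m(u),\qquad
\rho(T)+\rho(v\mid T)\geq\rho(Q+v)\geq\rho(Q)+m(v),
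\]
and hence
\begin{equation}\label{Eq:Pair}
\rho(V)+\rho(T)\geq\rho(P)+\rho(Q)+m(u)+m(v).
\end{equation}
Now take
\[
T=V\setminus\{e_0,e_3,p_3,q_3\},\qquad P=\{e_1,z,q_1,q_2,p_2\},\qquad Q=\{q_0,q_1,z,p_0,e_2\}.
\]
We apply (\ref{Eq:Pair}) to $P,Q$ with $(u,v)=(e_0,e_3)$, and to $T-q_1,T-z$ with $(u,v)=(p_3,q_3)$. The sum of the two inequalities is
\begin{equation}\label{Eq:Outer}
2\rho(V)\geq m(V\setminus T)+\rho(P)+\rho(Q)-\rho(q_1\mid T-q_1)-\rho(z\mid T-z).
\end{equation}
Building up $P$ and $Q$ in the order in which their elements are listed gives
\begin{align*}
\rho(P)&\geq m(e_1)+m(z)+\rho(q_1\mid e_1,z)+\rho(q_2\mid e_1,z,q_1)+m(p_2),\\
\rho(Q)&\geq m(q_0)+m(q_1)+\rho(z\mid q_0,q_1)+m(p_0)+\rho(e_2\mid q_0,q_1,z,p_0).
\end{align*}
We combine the four conditional terms in pairs. The set $C=\{e_1,z,p_0,q_0\}$ contains no neighbour of $e_2$, so
\begin{align*}
\rho(q_1\mid e_1,z)+\rho(e_2\mid q_0,q_1,z,p_0)&\geq\rho(q_1\mid C)+\rho(e_2\mid C+q_1)\\
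&=\rho(e_2\mid C)+\rho(q_1\mid C+e_2)\geq m(e_2)+\rho(q_1\mid T-q_1).
\end{align*}
The set $D=\{e_1,q_0,q_1\}$ contains no neighbour of $q_2$, so
\begin{align*}
\rho(z\mid q_0,q_1)+\rho(q_2\mid e_1,z,q_1)&\geq\rho(z\mid D)+\rho(q_2\mid D+z)\\
&=\rho(q_2\mid D)+\rho(z\mid D+q_2)\geq m(q_2)+\rho(z\mid T-z).
\end{align*}
Thus $\rho(P)+\rho(Q)\geq m(T)+\rho(q_1\mid T-q_1)+\rho(z\mid T-z)$. Substituting this in (\ref{Eq:Outer}) gives $2\rho(V)\geq m(V)$.
\end{proof}

\begin{remark}
Lemma \ref{Lem:Tame}(b) now shows that $\gn(\Upsilon)=7$. The graph $\Upsilon-p_1-p_2$ is the Gr\"otzsch graph, so Proposition \ref{Prop:Twelve} also gives a proof by hand of the bound computed for that graph in \cite{BKL}.
\end{remark}

\section{Graphs with small maximum degree}\label{Sec:Max}
\begin{theorem}\label{Thm:Max}
Every graph $G$ of maximum degree at most $3$ satisfies $\gn(G)=|V(G)|-\kappa_f(G)$. There is a triangle-free graph of maximum degree $4$ which does not.
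\end{theorem}

\begin{proof}
The second statement is Proposition \ref{Prop:Four}. For the first, we show by induction on the number of vertices that $G$ is tame. Forests are perfect, so we may assume that $G$ has a cycle. We find a matching cut by growing a set from a shortest cycle, in the manner of Chv\'atal \cite{Chv84}.

Start with the vertex set $S$ of a shortest cycle, of length $g$ say. As long as some vertex outside $S$ has at least two neighbours in $S$, add it to $S$. Every vertex of $S$ has at least two neighbours in $S$, and hence at most one outside. So when the process stops, the edges leaving $S$ form a matching, possibly empty. By induction and Lemma \ref{Lem:Cut}, it remains to show that $G[S]$ is tame.

If $g\geq5$ then no vertex is added, because it would close a cycle of length at most $\lfloor g/2\rfloor+2<g$. So $G[S]$ is a cycle of length at least $5$, and it has a homomorphism to $C_5$.

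If $g=4$ then $G$ is triangle-free, and the first vertex added, if any, produces $K_{2,3}$. A second produces $K_{3,3}$ or $K_{3,3}$ minus an edge. A third is possible only in the latter case, and must be joined to both ends of the missing edge. The result is $K_{3,3}$ with one edge subdivided, which is a blowup of $C_5$. It has just one vertex of degree less than $3$, so nothing more can be added. In every case $G[S]$ has a homomorphism to $C_5$.

Hence $G[S]$ is tame when $g\geq4$, by Proposition \ref{Prop:And} and Lemma \ref{Lem:Hom}.

If $g=3$, the same reasoning shows that $G[S]$ is $K_3$, $K_4$, $K_4$ minus an edge, or $K_4$ with one edge subdivided. All graphs on at most five vertices except $C_5$ are perfect, so Lemma \ref{Lem:Perfect} applies.
\end{proof}

\section{Triangle-free graphs with large minimum degree}\label{Sec:Min}
We first recall the structure of dense triangle-free graphs.

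\begin{definition}
For $i\geq2$, the graph $\Upsilon_i$ is obtained from $\A_{3i-1}$ by adding vertices $x$, $y$ and $a_j,b_j$ for $j\in\Z_3$, with the edges
\[
xy,\qquad xa_j,\ yb_j,\qquad a_jb_k\ (j\neq k),\qquad a_j\ell,\ b_j\ell\ \ (\ell\equiv j\bmod3).
\]
The \emph{Vega graphs of index $i$} are $\Upsilon_i$ and the three graphs obtained from it by deleting one or both of the vertices $y$ and $3i-2$.
\end{definition}

In \cite{BT} the Andr\'asfai graph is drawn on $\Z_{3i-1}$. Our vertex $\ell$ is the vertex $1+i\ell$ there, and our residue classes are the intervals $\{1,\ldots,i\}$, $\{i+1,\ldots,2i\}$ and $\{2i+1,\ldots,3i-1\}$. The following theorem is due to Brandt and Thomass\'e \cite{BT}; a proof of a stronger statement is given by {\L}uczak, Polcyn and Reiher \cite{LPR}.

\begin{theorem}\label{Thm:BT}
Every maximal triangle-free graph on $n$ vertices with minimum degree greater than $n/3$ is a blowup of an Andr\'asfai graph or of a Vega graph.
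\end{theorem}

The graph $\Upsilon$ of Section \ref{Sec:Thirteen} is $\Upsilon_2$, under the identification
\[
(e_0,e_1,e_2,e_3)=(a_0,b_0,b_1,a_1),\quad(p_0,p_1,p_2,p_3)=(0,y,4,x),\quad(q_0,q_1,q_2,q_3)=(3,a_2,1,b_2),\quad z=2.
\]
The other three Vega graphs of index $2$ are therefore $\Upsilon-p_1$, $\Upsilon-p_2$ and $\Upsilon-p_1-p_2$. They are half-rate by Proposition \ref{Prop:Twelve} and Lemma \ref{Lem:Hom}.

The next lemma uses the regular weightings of Vega graphs found in \cite{BT}. We include the verification.

\begin{lemma}\label{Lem:Weights}
Let $G$ be a graph on $n$ vertices which is a blowup of $\Upsilon$, or of a Vega graph of index at least $3$. Then $\delta(G)\leq12n/35$.
\end{lemma}

\begin{proof}
Let $G$ be a blowup of $F$ with class sizes $n_v$. Suppose that $\omega$ is a non-negative weighting of $V(F)$, of total weight $N$, in which every neighbourhood has weight at most $d$. Then
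\[
N\delta(G)\leq\sum_v\omega(v)\sum_{u\in\Gamma(v)}n_u=\sum_un_u\,\omega(\Gamma(u))\leq dn.
\]
For $F=\Upsilon$ we take
\begin{equation}\label{Eq:Weights}
\omega(e_j)=4,\qquad\omega(p_j)=1,\qquad\omega(q_j)=\omega(z)=3.
\end{equation}
Here $N=35$, and every neighbourhood has weight exactly $12$.

If the index is at least $3$, we use the following weights, and give all other vertices weight zero.
\[
\begin{array}{c|ccccccc|ccc|ccc|c}
v&0&1&2&3&4&5&6&a_0&a_1&a_2&b_0&b_1&b_2&x\\\hline
\omega(v)&2&3&3&3&3&3&2&7&6&6&6&5&5&2
\end{array}
\]
Here $N=56$, and the neighbourhood of each listed vertex has weight $19$. The neighbourhood of $y$ has weight $18$. That of a vertex $\ell\geq7$ has weight $19$, $18$ or $17$, according as $\ell\equiv0$, $1$ or $2\pmod3$. Hence $\delta(G)\leq19n/56<12n/35$.
\end{proof}

\begin{theorem}\label{Thm:Min}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]\itemsep0pt
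\item If $G$ is a triangle-free graph on $n$ vertices with $\delta(G)>12n/35$, then $\gn(G)=n-\kappa_f(G)$.
\item For every $n$ divisible by $35$, there is a triangle-free graph $G$ on $n$ vertices, regular of degree $12n/35$, with $\gn(G)=18n/35$ and $n-\kappa_f(G)=n/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Add edges to $G$ until it is maximal triangle-free. By Theorem \ref{Thm:BT}, the result is a blowup of an Andr\'asfai or Vega graph $F$. By Lemma \ref{Lem:Weights}, $F$ is either an Andr\'asfai graph or a Vega graph of index $2$ other than $\Upsilon$. So $F$ is half-rate, by Propositions \ref{Prop:And} and \ref{Prop:Twelve}. The original graph $G$ has a homomorphism to $F$, and Lemmas \ref{Lem:Hom} and \ref{Lem:Tame}(a) complete the proof.

(b) Let $n=35t$, and let $G$ be the blowup of $\Upsilon$ in which the class of $v$ has $t\,\omega(v)$ vertices, with $\omega$ as in (\ref{Eq:Weights}). It is triangle-free and $12t$-regular, so $\kappa_f(G)=n/2$.

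Remove $t$ disjoint copies of $\Upsilon$. There remain $3t$ vertices in the class of each $e_j$, and $2t$ in the class of each $q_j$ and of $z$. These have a perfect matching, consisting of $2t$ edges of each of the types
\[
zq_0,\qquad q_1e_1,\qquad e_0e_2,
\]
and $t$ edges of each of the types
\[
q_2e_2,\qquad q_2e_3,\qquad q_3e_3,\qquad q_3e_0,\qquad e_1e_3.
\]
By Proposition \ref{Prop:Upsilon}, $\gn(G)\geq7t+11t=18t$. On the other hand, deleting the $t$ vertices in the class of $p_1$ leaves a half-rate graph. So Lemma \ref{Lem:Tame}(b) gives $\gn(G)\leq18t$.
\end{proof}

Neighbourhoods in a triangle-free graph are independent, so (\ref{Eq:Bounds}) gives $\gn(G)\leq n-\delta(G)$. Our last result shows that this bound is asymptotically attained just below $n/3$, and is far from the truth just above it.

\begin{theorem}\label{Thm:Jump}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]\itemsep0pt
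\item If $G$ is a triangle-free graph on $n$ vertices with $\delta(G)>n/3$, then $\gn(G)<7n/12$.
\item For every $k\geq2$ there is a triangle-free graph $G$ on $n=3k^2$ vertices with $\delta(G)\geq(1-1/k)n/3$ and $\gn(G)\geq2(1-1/k)n/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Adding edges cannot decrease the guessing number. By Theorem \ref{Thm:BT} we may therefore assume that $G$ is a blowup of an Andr\'asfai or Vega graph $F$, with class sizes $n_v$. By Lemma \ref{Lem:Tame}(b), it is enough to make $G$ half-rate by deleting fewer than $n/6$ vertices. There is nothing to do unless $F$ is $\Upsilon$ or a Vega graph of index at least $3$.

Put $\sigma=n_x+n_y$, where $n_y=0$ if $y$ is absent. Suppose that $\ell-1$, $\ell$ and $\ell+1$ are vertices of $F$. The vertex $\ell$ is adjacent to two of these three, $x$ and $y$ are adjacent to none, and every other vertex is adjacent to exactly one. The three corresponding degrees in $G$ thus add up to $n+n_\ell-\sigma$. This sum exceeds $n$, so $n_\ell>\sigma$.

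If $F=\Upsilon$, this applies to $\ell=1,2,3$, and hence $\sigma<n/4$. We delete the smaller of the classes of $x=p_3$ and $y=p_1$, and use Proposition \ref{Prop:Twelve}.

If the index is at least $3$, it applies to $\ell=1,\ldots,5$. Let $\tau$ be the size of the smallest class on the hexagon $a_0b_1a_2b_0a_1b_2$. Then $n>6\sigma+6\tau$. We delete this class and the classes of $x$ and $y$. What remains of the hexagon is a path whose subscripts increase by $1$ modulo $3$ at each step. Map this path to five consecutive integers, larger than $3i-2$, so that a vertex with subscript $j$ goes to an integer congruent to $j+1$. Together with the identity on the numbered vertices, this is a homomorphism to some $\A_m$. So the remaining graph is half-rate.

(b) Take disjoint sets $V_j$ of size $k$, for $j\in\Z_{3k}$. Join $V_j$ completely to $V_{j'}$ whenever the cyclic distance between $j$ and $j'$ is greater than $k$. This already gives every vertex $k(k-1)$ neighbours. Next, for each $j$ with $0\leq j<k$, label the vertices of $V_j$, $V_{j+k}$ and $V_{j+2k}$ by $a_r$, $b_r$ and $c_r$ respectively, where $1\leq r\leq k$. Add the edges $c_ra_r$, $c_rb_r$, and $a_rb_{r'}$ for $r\neq r'$.

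The three sets which meet a triangle would be at mutual distance at least $k$, and hence exactly $k$. The triangle would then have the form $a_rb_rc_r$, but $a_rb_r$ is not an edge. So $G$ is triangle-free.

On each of the $k$ labelled subgraphs, consider the $s^{2k-2}$ assignments with
\[
\sum_ra_r=\sum_rb_r=0,\qquad c_r=-a_r-b_r\quad(1\leq r\leq k).
\]
They satisfy $a_r=\sum_{r'\neq r}b_{r'}-c_r$ and $b_r=\sum_{r'\neq r}a_{r'}-c_r$, so they form a winning set. Therefore $\gn(G)\geq k(2k-2)$.
\end{proof}

\begin{problem}
Find the supremum of $\gn(G)/|V(G)|$ over all triangle-free graphs with $\delta(G)>|V(G)|/3$. By Theorems \ref{Thm:Min} and \ref{Thm:Jump}, it lies between $18/35$ and $7/12$.
\end{problem}

\end{document}
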